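# The First-Stage F Test with Many Lagged Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive many-instrument limits for the first-stage $F$ statistic when the $K$ instruments are lags of a $q$-dimensional time series. The regression errors are i.i.d. The series is an invertible linear process with geometrically decaying coefficients and independent sub-Gaussian innovations with bounded densities. When $K/n\to\alpha\in(0,1)$, outside an at most countable set of $\alpha$, the lags explain a fraction $r(\alpha)$ of the innovation variance. Fixed instruments explain the fraction $\alpha$, whereas $r$ depends only on $q$ and satisfies $r(\alpha)=\alpha-\alpha^2/(2q^2)+O(\alpha^3)$. For such $\alpha$ near zero, bias-corrected 2SLS, jackknife IV and LIML are all inconsistent when an endogenous regressor is instrumented by its own lags, even with a strong first stage. For $n^\eta\le K\le n^{1-\eta}$ we prove a central limit theorem. In this range, under feedback from the first-stage errors, the usual calibration of $F$ is correct if and only if $K=o(n^{2/3})$. We give a corrected test for the case in which the regressor is among the lagged series. The main tool is a lower bound $\sqrt n\exp(-C\sqrt{\log n})$ on the smallest singular value of a rectangular random Toeplitz matrix with aspect ratio bounded below one.

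JEL Classification numbers: C12, C22, C26

## 1 Introduction

The first-stage $F$ statistic is the usual diagnostic for weak instruments (Stock and Yogo, 2005). Huang, Wang and Yao (2023, hereafter HWY) obtain its limit when the number of instruments $K$ is proportional to the sample size $n$. They use it to pretest the Wald test based on the bias-corrected 2SLS (B2SLS) estimator. Like Bekker (1994), Chao and Swanson (2005) and Mikusheva and Sun (2022), they treat the instruments as fixed. They close by asking for a theory that covers dependent data.

In macroeconomics and finance, large instrument sets typically consist of lags, so today's error enters tomorrow's instruments. Many-instrument corrections rest on the fact that $K$ fixed regressors explain a fraction $K/n$ of pure noise. Whether $K$ lags do the same is a question about an autoregression whose order is comparable to the sample size. The classical theory of long autoregressions requires $K^3/n\to0$ (Berk, 1974; Lewis and Reinsel, 1985) or $K^{2+\eta}=O(n)$ (Ing and Wei, 2003).

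This paper answers the question for invertible linear processes with geometrically decaying coefficients and independent sub-Gaussian innovations with bounded densities. For all but countably many $\alpha=\lim K/n\in(0,1)$, the explained fraction converges to a limit $r(\alpha)$. The limit depends on neither the dynamics nor the innovation law. It is strictly smaller than $\alpha$ for small $\alpha$, so the $F$ statistic and the standard many-instrument estimators are centered incorrectly.

Our second aim is to locate the breakdown and correct it. For $n^\eta\le K\le n^{1-\eta}$ we obtain a normal limit with a centering error of order $K^2/n$. This error overtakes the sampling error at $K\asymp n^{2/3}$. Beyond that point, HWY's two-step procedure applied to lags can reject a true hypothesis with probability tending to one. In the same range, recentering at $r(K/n)$ repairs the $F$ test when the regressor is among the lagged series. LIML keeps its usual consistency condition when the outcome is among them too.

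These results add to the literature on many regressors in time series. Mikusheva and Sølvsten (2025) show that OLS can be inconsistent with many weakly exogenous regressors when feedback acts through finitely many lags. Here the number of lags carrying feedback grows with $K$. Mikusheva (2021) and the preprint arXiv:2612.36553 develop identification-robust tests for time series with many instruments. Broersen and Wensink (1993) fit formulas for autoregressive residual variances to simulations. Their least-squares formula corresponds to $1-r(\alpha)\approx\sqrt{(1-\alpha)/(1+\alpha)}$, which our expansion confirms through order $\alpha^2$.

The paper also contributes to random matrix theory. Spectral moments of Toeplitz-type matrices are known from Hammond and Miller (2005), Bryc, Dembo and Jiang (2006) and Bose, Gangopadhyay and Sen (2010), and we use their counting method. The $F$ statistic, however, involves an inverse, which moments do not control. Onatski and Kargin (2025) find that the normalized smallest singular value of a rectangular Toeplitz matrix tends to zero. We bound the number of small singular values at every aspect ratio below one.

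Section 2 gives the model. Section 3 derives the limits and the resulting distortions. Section 4 gives the corrections, and Section 5 works through an example. Section 6 concludes, and Section 7 contains the proofs.

## 2 Model setup

For $t=1,\dots,n$, let
$$
y_t=\beta Y_t+u_t,\qquad Y_t=\Pi_t+v_t,\qquad \Pi_t=\sum_{j\ge1}\pi_j'z_{t-j},
$$
where $Y_t$ is scalar, $z_t\in\mathbb R^q$, and $q$ is fixed. The instruments are $Z_t=(z_{t-1}',\dots,z_{t-p}')'$, with the presample values observed. Put $K=qp$ and $\alpha_n=K/n$. Let $P_Z$ be the projection on the instruments, $M_Z=I-P_Z$, and $A=P_Z-\alpha_nI$.

**Assumption 1.** The vectors $\varepsilon_t\in\mathbb R^q$ are i.i.d., with a law that does not depend on $n$. Their coordinates are independent and sub-Gaussian, with mean zero, variance one and bounded densities.

**Assumption 2.** We have $z_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ and $\varepsilon_t=\sum_{j\ge0}\Phi_jz_{t-j}$. The coefficients $\Psi_j,\Phi_j,\pi_j$ may depend on $n$. With $m_n=\mathrm E\Pi_t^2$, there are constants $C$ and $\varrho<1$ such that
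$$
\|\Psi_j\|+\|\Phi_j\|\le C\varrho^j,\qquad |\pi_j|\le C m_n^{1/2}\varrho^j,\qquad m_n\le C.
$$

**Assumption 3.** We have $u_t=g_u'\varepsilon_t+u_t^\circ$ and $v_t=g_v'\varepsilon_t+v_t^\circ$ for fixed vectors $g_u,g_v$. The pairs $(u_t^\circ,v_t^\circ)$ are i.i.d. with a fixed centered sub-Gaussian law and are independent of $(\varepsilon_s)$. The covariance matrix $\Omega$ of $(u_t,v_t)$ is nonsingular, with entries $\sigma_u^2,\sigma_{uv},\sigma_v^2$.

Let $\Omega_1$ be the covariance matrix of $(g_u'\varepsilon_t,g_v'\varepsilon_t)$. This is the part of $\Omega$ that feeds back into the instruments. Put $\vartheta=|g_v|^2/\sigma_v^2$. Three cases are of particular interest.

- With strictly exogenous instruments, $\Omega_1=0$.
- If $Y_t$ is a coordinate of $z_t$, then $v_t^\circ=0$ and $\vartheta=1$.
- If both $y_t$ and $Y_t$ are coordinates of $z_t$, then $\Omega_1=\Omega$.

The concentration parameter is $\mu_n^2=nm_n/\sigma_v^2$. The first-stage statistic, and HWY's statistic for $H_0:\mu_n^2/\sqrt K\le C_0$, are
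$$
F=\frac{Y'P_ZY/K}{Y'M_ZY/(n-K)},\qquad
F_c=\sqrt{\frac{K(n-K)}{2n}}\Big(F-1-\frac{C_0}{\sqrt K}\Big).
$$
B2SLS is $Y'Ay/Y'AY$. The jackknife estimator (JIVE) replaces $A$ by $P_Z$ with its diagonal removed. LIML minimizes $e'P_Ze/e'e$ over $e=y-bY$.

We consider a proportional and an intermediate regime:

**(P)** $\alpha_n\to\alpha\in(0,1)$.

**(I)** $n^\eta\le K\le n^{1-\eta}$ for some fixed $\eta>0$.

Assumptions 1–3 are maintained throughout.

## 3 Distortions of the $F$ test with lagged instruments

Let $W=(u,v)$ be the $n\times2$ matrix of errors. With fixed instruments, $W'AW/n\to0$ in probability. Our main result gives the limit with lags.

**Theorem 1.** There is a nondecreasing function $r:(0,1)\to(0,1)$, depending only on $q$, with the following properties. Write $\kappa(\alpha)=\alpha-r(\alpha)$.

(i) As $\alpha\to0$, both $\kappa(\alpha)$ and its right limit $\kappa(\alpha+)$ equal $\alpha^2/(2q^2)+O(\alpha^3)$.

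(ii) In regime (P), if $r$ is continuous at $\alpha$, then
$$
n^{-1}W'AW\xrightarrow{p}-\kappa(\alpha)\,\Omega_1 .
$$

(iii) In regime (P), for every $\alpha$ and $e\in\mathbb R^2$,
$$
-\kappa(\alpha)\,e'\Omega_1e-o_p(1)\le n^{-1}e'W'AWe\le-\kappa(\alpha+)\,e'\Omega_1e+o_p(1).
$$

Since $r$ is monotone, part (ii) excludes at most countably many $\alpha$. The proof identifies $r(\alpha)$ as $\int\lambda^{-1}d\nu_\alpha(\lambda)$ for a measure $\nu_\alpha$ with explicit moments. Passing to the limit in this integral requires the next result.

Let $X=X_p$ be the $n\times K$ block Toeplitz matrix with rows $(\varepsilon_{t-1}',\dots,\varepsilon_{t-p}')$, and let $\Gamma=X'X/n$.

**Theorem 2.** For every $\bar\alpha<1$ there are $c,C>0$ such that, whenever $K\le\bar\alpha n$ and $1/n\le x\le1$,
$$
\mathrm E\,\#\{\text{eigenvalues of }\Gamma\text{ in }[0,x]\}\le Cn\exp(-c\log^2x).
$$
In particular, $\lambda_{\min}(\Gamma)\ge\exp(-C'\sqrt{\log n})$ with probability tending to one, for some constant $C'$.

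In the intermediate regime we also obtain the fluctuations.

**Theorem 3.** In regime (I),
$$
K^{-1/2}\big(W'AW+n\kappa(\alpha_n)\Omega_1\big)\xrightarrow{d}\Xi,
$$
where $\Xi$ is a centered symmetric Gaussian matrix with $\mathrm{Cov}(\Xi_{ij},\Xi_{kl})=\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk}$.

Feedback thus leaves the fluctuations unchanged and moves the center by $n\kappa(\alpha_n)\Omega_1$, where $n\kappa(\alpha_n)\sim p^2/(2n)$.

**Corollary 1.** (i) In regime (P), let $m_n\to m$, let $r$ be continuous at $\alpha$, and write $\kappa=\kappa(\alpha)$. Then
$$
F\xrightarrow{p}1+\frac{(1-\alpha)m-\kappa|g_v|^2}{\alpha\{(1-\alpha)\sigma_v^2+\kappa|g_v|^2\}} .
$$

(ii) There is $\alpha_0>0$, depending only on $q$, such that $F_c\xrightarrow{p}-\infty$ in regime (P) whenever $\alpha<\alpha_0$, $\vartheta>0$ and $\mu_n^2=o(n)$.

(iii) In regime (I), let $\mu_n^2/\sqrt K\to C_0$. If $K^{3/2}/n\to\lambda<\infty$, then
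$$
F_c\xrightarrow{d}N\Big(-\frac{\vartheta\lambda}{2\sqrt2\,q^2},\,1\Big).
$$
If $K^{3/2}/n\to\infty$ and $\vartheta>0$, then $F_c\xrightarrow{p}-\infty$.

For white noise regressed on its own lags, the limit in (i) is $1-\alpha/2+O(\alpha^2)$. By (ii), the test has no power even against alternatives with $\mu_n^2/\sqrt K\to\infty$. By (iii), in regime (I) with $\vartheta>0$, the normal calibration is correct exactly when $K=o(n^{2/3})$.

The same term biases the estimators.

**Corollary 2.** (i) In regime (P), let $m_n\to m>0$, let $r$ be continuous at $\alpha$, and let $\kappa=\kappa(\alpha)\ne0$. If $g_u'g_v\neq0$, then B2SLS and JIVE are inconsistent. Both converge in probability to
$$
\beta-\frac{\kappa\,g_u'g_v}{(1-\alpha)m-\kappa|g_v|^2}
$$
when the denominator is nonzero. LIML is inconsistent if $g_u'g_v\,\sigma_u^2\ne|g_u|^2\sigma_{uv}$. If $z_t=Y_t$, all three are inconsistent whenever $\sigma_{uv}\ne0$.

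(ii) In regime (I), let $\mu_n^2/\sqrt K\to\infty$ and $g_u'g_v\ne0$. Then B2SLS is consistent if and only if $K^2/(n\mu_n^2)\to0$.

## 4 The corrected $F$ test for many lagged instruments

Let $R^2=Y'P_ZY/Y'Y=KF/(n-K+KF)$ and $A_r=P_Z-r(\alpha_n)I$. Define
$$
F_L=\frac{nR^2-nr(\alpha_n)-C_0\sqrt K}{\sqrt{2K}},\qquad
\hat\beta_r=\frac{Y'A_ry}{Y'A_rY}.
$$

**Theorem 4.** (i) In regime (I), if $v_t^\circ=0$ and $\mu_n^2/\sqrt K\to c_0<\infty$, then $F_L\xrightarrow{d}N((c_0-C_0)/\sqrt2,1)$.

(ii) If in addition $u_t^\circ=0$, then
$$
K^{-1/2}(Y'A_ru,\;Y'A_rY)\xrightarrow{d}(\Xi_{12},\;c_0\sigma_v^2+\Xi_{22}).
$$

(iii) If $u_t^\circ=v_t^\circ=0$, then $\hat\beta_r$ and LIML are consistent in regime (I) when $\mu_n^2/\sqrt K\to\infty$. They are consistent in regime (P) when $m_n\to m>0$ and $r$ is continuous at $\alpha$.

The limits in (i) and (ii) are those that hold for fixed instruments, with $K/n$ in place of $r(K/n)$, when $K/n\to0$. They are the inputs to HWY's two-step procedure. Part (iii), together with Corollary 2, gives a reason to use LIML and to include lags of the outcome among the instruments.

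**Remark 1.** If $K=o(n^{4/5})$, Theorem 1(i) allows $nr(\alpha_n)$ to be replaced by $K-p^2/(2n)$ in $F_L$. Throughout regime (I) it can also be replaced by the median of $nR^2$ for Gaussian white noise with the same $(n,p,q)$. By Theorem 4(i), this median is $nr(\alpha_n)+o(\sqrt K)$.

## 5 An illustration: an autoregressive regressor

Let $Y_t=\rho_nY_{t-1}+v_t$ be stationary, with $(u_t,v_t)$ i.i.d. normal and $\sigma_{uv}\ne0$. Use $K$ lags of $Y_t$ as instruments. Then $q=1$, $g_v=\sigma_v$ and $g_u=\sigma_{uv}/\sigma_v$.

Take regime (I) with $K/n^{2/3}\to\infty$, and set $\rho_n=K/n$. Then $\mu_n^2\sim K^2/n$, so $\mu_n^2/\sqrt K\to\infty$ and the instruments are strong by the usual many-instrument criterion. Theorem 3 and equation (9) below give
$$
Y'AY/\mu_n^2\xrightarrow{p}\sigma_v^2/2,\qquad Y'Au/\mu_n^2\xrightarrow{p}-\sigma_{uv}/2 .
$$
Hence $F_c\xrightarrow{p}\infty$, and the pretest declares the instruments strong. But B2SLS converges to $\beta-\sigma_{uv}/\sigma_v^2$. Its bias is as large as that of OLS, with the opposite sign. Its squared standard error in HWY is $O_p(\mu_n^{-2}+K\mu_n^{-4})=o_p(1)$. The two-step procedure therefore rejects the true $\beta$ with probability tending to one.

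## 6 Conclusion

Under Assumptions 1–3, lagged instruments have their own many-instrument asymptotics, in which $r(K/n)$ takes the place of $K/n$. The difference arises with i.i.d. homoscedastic errors, and it matters once $K$ reaches the order $n^{2/3}$.

Several questions remain open. We prove $r(\alpha)<\alpha$ only for small $\alpha$, and we have not excluded jumps of $r$. In regime (P) we obtain probability limits but no central limit theorem. Serially correlated errors, and HWY's conjecture about the effective $F$ statistic, are not covered.

## 7 Proofs of main results

We prove Theorem 2 first, then two lemmas, then Theorems 1 and 3, and finally their consequences. The constants $c,C$ may change from line to line.

### 7.1 Proof of Theorem 2

Combining nets with small-ball estimates is standard for matrices with independent entries (Litvak et al., 2005). Here we first localize in frequency. We then bound the size of the net and the small-ball probability by the same logarithmic integral.

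Write $\int$ for the integral over the circle with total mass one. For an even function $\chi\ge0$, let $T_k(\chi)$ be the $k\times k$ matrix with entries $\int\chi(\omega)e^{i(s-t)\omega}$. For a finite sequence $b$, put $\hat b(\omega)=\sum_jb_je^{ij\omega}$. We use Szegő's inequality
$$
\log\det T_k(\chi)\ge k\int\log\chi. \tag{1}
$$
It follows by applying Jensen's inequality to each eigenvalue $\int|\hat\xi_i|^2\chi$, since the orthonormal eigenvectors satisfy $\sum_i|\hat\xi_i|^2=k$.

We also use Theorem 1.1 of Rudelson and Vershynin (2015). If a vector has independent coordinates with densities bounded by $B$, then its orthogonal projection on any $k$-dimensional subspace has density at most $(CB)^k$.

Write $x=\delta^2/4$ and $\delta=e^{-\ell}$, so that $\ell\le\log n$. By enlarging $C$ we may assume that $\ell$ and $n$ are large. Set
$$
N=\Big\lfloor\frac{(1-\bar\alpha)n}{2q+2}\Big\rfloor,\qquad n'=n-N,\qquad p'=p+N.
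$$
Then
$$
n'-qp'\ge(1-\bar\alpha)n/2. \tag{2}
$$
For $b=(b_1,\dots,b_{p'})$ with $b_j\in\mathbb R^q$, define $\tilde Xb=(\sum_jb_j'\varepsilon_{t-j})_{N<t\le n}$.

**Step 1: localization.** Let $k=\lceil3\ell\rceil$ and $N_1=\lfloor N/k\rfloor$. Let $f$ be the $k$-fold convolution of the indicator of $\{0,\dots,N_1-1\}$, scaled to have Euclidean norm one. It is supported in $[0,N]$, and
$$
|\hat f(\omega)|^2\le n\{\pi/(N_1|\omega|)\}^{2k}\qquad(|\omega|\le\pi).
$$
Put $L=e\pi n/N_1$, so that $\ell\le L\le C\ell$. For a frequency $\theta$, let
$$
d_\theta(\omega)=n\,\mathrm{dist}(\omega,\{\theta,-\theta\}),\qquad D_\theta=d_\theta1\{d_\theta>L\}.
$$
Integration gives $\int|\hat f|^2D_0\le L^2e^{-2k}\le\delta^2/8$.

Let $f^{\theta,\varphi}_t=\sqrt2f_t\cos(\theta t+\varphi)$, and let Av denote the average over independent uniform $\theta,\varphi$. For every $\omega$,
$$
\mathrm{Av}\,|\hat f^{\theta,\varphi}(\omega)|^2=1,\qquad
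\mathrm{Av}\,|\hat f^{\theta,\varphi}(\omega)|^2D_\theta(\omega)\le\delta^2/8. \tag{3}
$$
The inequality uses $D_\theta(\omega)\le D_0(\omega\pm\theta)$.

Define the deterministic set
$$
\mathcal B_\theta=\Big\{b:\ |b|=1,\ \int|\hat b|^2D_\theta\le\delta^2\Big\}.
$$
Call $\theta$ *bad* if $|\tilde Xb|^2\le n\delta^2$ for some $b\in\mathcal B_\theta$. If $\theta$ is not bad, every $b$ satisfies
$$
\delta^2|b|^2\le|\tilde Xb|^2/n+\int|\hat b|^2D_\theta .
$$
Apply this to $b=f^{\theta,\varphi}*a$ with $a\in\mathbb R^K$. The vector $\tilde Xb$ is a subvector of $f^{\theta,\varphi}*(Xa)$, where $Xa$ is extended by zeros. Averaging and using (3) gives
$$
\delta^2(|a|^2-a'Ba)\le a'\Gamma a+\delta^2|a|^2/8,
$$
where $a'Ba=\mathrm{Av}\,1\{\theta\text{ bad}\}\,|f^{\theta,\varphi}*a|^2$.

The matrix $B$ is positive semidefinite with trace $K\,\mathrm{Av}\,1\{\theta\text{ bad}\}$. A unit eigenvector of $\Gamma$ with eigenvalue at most $\delta^2/4$ has $a'Ba\ge1/2$. There are therefore at most $2\operatorname{tr}B$ such eigenvalues. It remains to prove that
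$$
\mathrm P(\theta\text{ is bad})\le Ce^{-c\ell^2}\quad\text{uniformly in }\theta. \tag{4}
$$

Fix $\theta$. The band $\mathcal I=\{d_\theta\le L\}$ has measure at most $L/n$. Below, $\mathcal E$ denotes any factor bounded by $\exp(C\ell^{3/2}\log\ell)$.

**Step 2: spectral profiles.** For $b\in\mathcal B_\theta$, put
$$
U_b=\log\Big(1+\frac{|\hat b|^2}{n\delta^2}\Big),\qquad J_b=n\int U_b .
$$
Since $|\hat b|^2\le p'\le n$, we have $0\le U_b\le3\ell$.

By the Fejér–Riesz theorem, $e^{U_b(\omega)}=|Q(e^{i\omega})|^2$ for a polynomial $Q$ of degree less than $n$ with no zeros in the closed unit disc. For $|w|\ge1$ and $0<\rho<1$,
$$
|\rho e^{i\omega}-w|^2-\rho|e^{i\omega}-w|^2=(1-\rho)(|w|^2-\rho)\ge0.
$$
Multiply over the zeros of $Q$ and take $\rho=e^{-h/n}$. This gives
$$
U_b\le\mathcal P_hU_b+h, \tag{5}
$$
where $\mathcal P_h$ is the Poisson integral at radius $e^{-h/n}$.

For $0<h\le n$, the Poisson kernel is at most $Cn/h$, so $U_b\le CJ_b/h+h$. On the other hand, $\int_{\mathcal I}|\hat b|^2\ge1/2$, so $\max U_b\ge2\ell-\log(2L)\ge\ell$. Taking $h=\ell/2$ yields
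$$
J_b\ge c\ell^2. \tag{6}
$$

Now let $V_b=\mathcal P_1U_b$. Then
$$
U_b\le V_b+1,\qquad n\int V_b=J_b,\qquad 0\le V_b\le3\ell,\qquad |dV_b/d\omega|\le Cn\ell.
$$
Take a grid in $\mathcal I$ with spacing $1/(n\sqrt\ell)$. It has $O(\ell^{3/2})$ points. Classify $b$ by the integer parts of $V_b$ on the grid. There are at most $\mathcal E$ classes. Within a class, the functions $V_b$ differ by at most $C\sqrt\ell$ on $\mathcal I$.

**Step 3: nets.** Fix a nonempty class. Let $J$ be the infimum of $J_b$ over it, and choose a member $b^0$ with $J_{b^0}\le J+1$. Put $\chi=e^{-V_{b^0}}$ on $\mathcal I$ and $\chi=1$ elsewhere. Let $H=T_{p'}(\chi)\otimes I_q$. Every $b$ in the class satisfies
$$
b'Hb=\int|\hat b|^2\chi\le L\delta^2e^{C\sqrt\ell}+\delta^2\le\delta_1^2,\qquad \delta_1=\delta e^{C'\sqrt\ell}.
$$

We have $0<H\le I$ and $\operatorname{tr}(I-H)\le L$. So at most $2L$ eigenvalues of $H$ are below $1/2$. The ellipsoid $\{b'Hb\le\delta_1^2\}$ lies within $\sqrt2\delta_1$ of its projection on the corresponding eigenspace. By volume comparison, that projection is covered by $3^{2L}(\det H)^{-1/2}$ balls of radius $\delta_1$.

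By (1), $\log\det H\ge-qp'(J+1)/n$. The class therefore contains a deterministic $5\delta_1$-net of size at most
$$
\mathcal E\exp\{qp'J/(2n)\}. \tag{7}
$$

To pass to the net, let $\hat\varepsilon(\omega)=\sum_{t=1-p}^n\varepsilon_te^{it\omega}$. On an arc of length $1/n$, the supremum of $|\hat\varepsilon|$ is at most its value at an endpoint plus the integral of $|d\hat\varepsilon/d\omega|$ over the arc. It therefore has sub-Gaussian norm at most $C\sqrt n$.

Cover the circle by such arcs. For each integer $j\ge0$, only a bounded number of them have $\min d_\theta\in[j,j+1)$. A union bound shows that, with probability at least $1-Ce^{-c\ell^2}$,
$$
|\hat\varepsilon(\omega)|^2\le n\ell^2(1+d_\theta(\omega))\quad\text{for all }\omega.
$$
On this event, any $b,\bar b\in\mathcal B_\theta$ satisfy
$$
|\tilde X(b-\bar b)|^2\le\int|\widehat{b-\bar b}|^2|\hat\varepsilon|^2\le n\ell^2\{(1+L)|b-\bar b|^2+8\delta^2\}.
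$$
So if $\theta$ is bad, some net point has $|\tilde Xb|\le\delta_2\sqrt n$, where $\delta_2=\delta e^{C''\sqrt\ell}$.

**Step 4: small-ball probabilities.** Fix a net point $b$. The vector $\tilde Xb/\sqrt n$ is linear in the innovations and has covariance $T=T_{n'}(|\hat b|^2/n)$. Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of $T$.

Put $k_1=\lceil e^2L\rceil$. Let $\mathcal L\subset\mathbb R^{n'}$ be spanned by $(t^j\cos\theta t)_t$ and $(t^j\sin\theta t)_t$ for $j<k_1$. We have $L^{k_1}/k_1!\le\delta$. By Taylor's formula, for $\omega\in\mathcal I$ the vector $(e^{it\omega})_t$ is within $\delta\sqrt n$ of the complex span of $\mathcal L$. Hence
$$
\sum_{i>2k_1}s_i^2\le\operatorname{tr}(P_{\mathcal L^\perp}T)\le\delta^2+\int_{\mathcal I^c}|\hat b|^2\le2\delta^2 .
$$

The event $|\tilde Xb|\le\delta_2\sqrt n$ confines the component of the innovation vector along the $i$th right singular vector to $[-\delta_2/s_i,\delta_2/s_i]$. Apply the Rudelson–Vershynin bound to the indices $i\le2k_1$ with $s_i>\delta$. Since $(C\delta_2/\delta)^{2k_1}\le\mathcal E$,
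$$
\begin{aligned}
\mathrm P(|\tilde Xb|\le\delta_2\sqrt n)&\le\mathcal E\prod_{i\le2k_1}\min(1,\delta/s_i)\\
&\le\mathcal E\det(I+T/\delta^2)^{-1/2}\le\mathcal E\exp\{-n'J/(2n)\}.
\end{aligned}
$$
The last step is (1), applied to $I+T/\delta^2=T_{n'}(e^{U_b})$.

Multiply by (7) and sum over the classes. By (2) and (6), the result is at most $\mathcal Ee^{-c\ell^2}$. This proves (4). The bound on $\lambda_{\min}(\Gamma)$ follows from Markov's inequality. ∎

### 7.2 Two lemmas

Let $E$ be the $n\times q$ matrix with rows $\varepsilon_t'$. Put $\gamma=X'E/n$, $\Delta=\Gamma-I$ and $G_k=\gamma'\Delta^{k-2}\gamma$.

**Lemma 1.** For fixed $k\ge2$ and $K\le n$, entrywise,
$$
\mathrm EG_k=\tau_k(\alpha_n)I_q+O(\alpha_n^{k/2}/K),\qquad
\mathrm{Var}\,G_k=O(\alpha_n^k/K).
$$
Also, $\mathrm E\operatorname{tr}\Delta^k=O(K\alpha_n^{k/2})$.

The function $\tau_k$ depends only on $k$ and $q$. It is continuous on $[0,1]$, polynomial on $[0,1/k]$, bounded by $q^kk!$, and $O(\alpha^{\lceil k/2\rceil})$ at zero. Moreover,
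$$
\tau_2=\alpha,\qquad \tau_3=\Big(1+\frac1{q^2}\Big)\alpha^2+O(\alpha^3),\qquad \tau_4=\Big(1+\frac1{2q^2}\Big)\alpha^2+O(\alpha^3).
$$

*Proof.* The $(c_1,c_{k+1})$ entry of $G_k$ is
$$
n^{-k}\sum\prod_{i=1}^k(\xi_i-\mathrm E\xi_i),\qquad
\xi_i=\varepsilon_{t_i-x_i,c_i}\,\varepsilon_{t_i-x_{i+1},c_{i+1}} .
$$
Here $x_1=x_{k+1}=0$. The sum is over $t_1,\dots,t_k\in[1,n]$, $x_2,\dots,x_k\in[1,p]$ and $c_2,\dots,c_k\in[1,q]$.

Expand the expectation in cumulants over partitions of the $2k$ factors. No block is a singleton, and no block consists of just the two factors of one $\xi_i$. The factors in a block must have the same date.

Form a graph whose vertices are the blocks and whose edges are the $\xi_i$. Suppose it has $b\le k$ vertices and $d$ components. Each component has at least two edges, so $d\le k/2$. Dates within a component differ by $O(p)$, and the dates determine $(t,x)$. So there are $O(n^dp^{b-d})$ terms.

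The dates of the left factors and those of the right factors have the same sum. This removes one more power of $p$, unless every block has equally many left and right factors. Thus a partition contributes $O(\alpha_n^{k/2}/K)$ unless it pairs the right factor of each $\xi_i$ with the left factor of $\xi_{\phi(i)}$, for a permutation $\phi$ without fixed points.

For such a $\phi$, with $d$ cycles, the constraints are
$$
c_{i+1}=c_{\phi(i)},\qquad t_{\phi(i)}-t_i=x_{\phi(i)}-x_{i+1}.
$$
The first set forces $c_1=c_{k+1}$, and it then has some number $N_\phi\le q^{k-1}$ of solutions. The second set requires the increments $x_{i+1}-x_i$ to sum to zero on each cycle. These are $d-1$ independent conditions on $x$.

Given such an $x$, a cycle $\mathcal C$ admits $(n-R_{\mathcal C}(x))_+$ choices of its $t_i$, where $R_{\mathcal C}$ is the range of those $t_i$. This range is piecewise linear and homogeneous in $x$, and it is at most $kp$.

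Let $Q_\phi$ be the convex set of solutions $x$ in $(0,1]^{k-1}$. Give it the $(k-d)$-dimensional volume normalized by the integer points of the solution space. This volume is at most one. Riemann sums have error $O(1/p)$, which gives the stated mean with
$$
\tau_k(\alpha)=\sum_\phi N_\phi\Big(\frac\alpha q\Big)^{k-d(\phi)}\int_{Q_\phi}\prod_{\mathcal C}\Big(1-\frac\alpha qR_{\mathcal C}(x)\Big)_+dx .
$$
The general properties of $\tau_k$ follow from this formula. The first three cases are as follows.

- For $k=2$, the only permutation contributes $\alpha$.
- For $k=3$, the cycles $(123)$ and $(132)$ contribute $\alpha^2$ and $\alpha^2/q^2+O(\alpha^3)$.
- For $k=4$, the permutation $(12)(34)$ forces $x_3=0$ and contributes nothing. The permutation $(14)(23)$ forces $x_2=x_4$ and $c_2=c_4$, and contributes $\alpha^2$. The permutation $(13)(24)$ forces $x_3=x_2+x_4$ and all $c_i$ equal, and contributes $\alpha^2/(2q^2)+O(\alpha^3)$. The four-cycles contribute $O(\alpha^3)$.

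For the variance, take two copies and the partitions that connect them. If some block has more than two factors, there are at most $2k-1$ blocks. Otherwise some pair has exactly one factor in the first copy, so the equality of date sums in that copy is a nontrivial constraint. In either case there are $O(n^dp^{2k-1-d})$ terms with $d\le k$. This gives the variance bound.

Finally, the first count with $x_1=x_{k+1}$ fixed in $[1,p]$ shows that each diagonal entry of $\Delta^k$ has mean $O(\alpha_n^{k/2})$. ∎

Let $P_p$ be the projection on the columns of $X_p$, and let $p_\pm=p\pm\lceil\log^2n\rceil$.

**Lemma 2.** In either regime, with probability tending to one, $Z$ has rank $K$ and
$$
|P_{p_-}w|-n^{-2}|w|\le|P_Zw|\le|P_{p_+}w|+n^{-2}|w|\quad\text{for all }w\in\mathbb R^n .
$$

*Proof.* Truncate both expansions in Assumption 2 at lag $\lceil\log^2n\rceil$. This gives $Z=X_{p_+}B_1+R_1$ and $X_{p_-}=ZB_2+R_2$, where $\|R_1\|+\|R_2\|=O_p(n^{-k})$ for every $k$.

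The matrix $B_1$ acts by convolution with the truncated sequence $(\Psi_j')$. The transfer function of $(\Psi_j)$ has a uniformly bounded inverse on the circle, so $|B_1a|\ge c|a|$. By Theorem 2, the singular values of $X_{p_\pm}$ exceed one with probability tending to one. Hence $|Za|\ge c|a|/2$.

Every unit vector in the column space of $Z$ is therefore within $n^{-2}$ of the column space of $X_{p_+}$. Likewise, every unit vector in the column space of $X_{p_-}$ is within $n^{-2}$ of that of $Z$. Taking suprema of inner products with $w$ proves the claim. ∎

### 7.3 Proof of Theorem 1

**Ridge limits.** Let $\alpha_n\to\alpha$ and let $e\in\mathbb R^q$ be a unit vector. The spectral measure of $\Gamma$ at the vector $\gamma e$ has moments about one equal to $e'G_{k+2}e$. By Lemma 1 these converge in probability to $\tau_{k+2}(\alpha)$. The bound $\tau_k\le q^kk!$ makes the moment problem determinate. So the measure converges weakly in probability to the measure $\nu_\alpha$ on $[0,\infty)$ with
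$$
\int(\lambda-1)^kd\nu_\alpha=\tau_{k+2}(\alpha),\qquad k\ge0.
$$

For $\zeta\ge0$, define
$$
S_p^\zeta=E'E/n+\zeta I-\gamma'(\Gamma+\zeta I)^{-1}\gamma .
$$
Then $e'S_p^\zeta e=\min_a\{|Ee-Xa|^2/n+\zeta(1+|a|^2)\}$. So $S_p^\zeta$ is nonincreasing in $p$ and nondecreasing in $\zeta$. For $\zeta>0$, it converges in probability to $s^\zeta(\alpha)I$, where
$$
s^\zeta(\alpha)=1+\zeta-\int(\lambda+\zeta)^{-1}d\nu_\alpha\ \ge\ \zeta .
$$
Define $s(\alpha)=\inf_{\zeta>0}s^\zeta(\alpha)$ and
$$
r(\alpha)=1-s(\alpha)=\int\lambda^{-1}d\nu_\alpha.
$$
The function $r$ is positive and nondecreasing, and $S_p^0\le(s(\alpha)+o_p(1))I$.

**Removing the ridge.** Fix $h>0$ and $\bar\alpha$ with $\alpha+h<\bar\alpha<1$. Let $\bar\Gamma$ be the Gram matrix with $\bar p=\lfloor\bar\alpha n/q\rfloor$ lags. Put
$$
D_k=\log(\det S_k^\zeta/\det S_k^0)\ge0.
$$
Successive Schur complements write $\log\det(I+\zeta\bar\Gamma^{-1})$ as a sum of $\bar p$ terms. By stationarity, these terms have the laws of $D_0,\dots,D_{\bar p-1}$. Their sum is at most $\zeta\operatorname{tr}\bar\Gamma^{-1}$.

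Theorem 2 gives $\mathrm P(\lambda_{\min}(\bar\Gamma)\le1/n)\to0$. Integrating its bound against $x^{-2}dx$ gives
$$
\mathrm E\big[\operatorname{tr}\bar\Gamma^{-1};\,\lambda_{\min}(\bar\Gamma)>1/n\big]\le Cn.
$$
Therefore
$$
\limsup_n\ n^{-1}\sum_{k<\bar p}\mathrm E\min(1,D_k)\le C\zeta .
$$
We can thus choose deterministic $k_n$ with $\alpha+h/2\le qk_n/n\le\alpha+h$ and $\limsup\mathrm E\min(1,D_{k_n})\le C\zeta/h$.

All eigenvalues of $(S_k^0)^{-1}S_k^\zeta$ are at least one, so each is at most $e^{D_k}$. For large $n$ it follows that
$$
S_p^0\ge S_{k_n}^0\ge e^{-D_{k_n}}S_{k_n}^\zeta\ge e^{-D_{k_n}}\{s^\zeta(\alpha+h)-o_p(1)\}I .
$$
Apply Markov's inequality, let $\zeta\to0$, and then let $h\to0$. This gives $S_p^0\ge(s(\alpha+)-o_p(1))I$.

The same display also gives a quantitative bound. If $\zeta/h$ is small, then $D_{k_n}\le C'\zeta/h$ with probability at least $1/2$ for large $n$. Comparison with the upper bound on $S_p^0$ yields
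$$
e^{-C'\zeta/h}s^\zeta(\alpha+h)\le s(\alpha)\le s^\zeta(\alpha).
$$
In particular, $r(\alpha)<1$.

**Part (i).** Expand $(\lambda+\zeta)^{-1}$ in powers of $1-\lambda$, keeping $2N$ terms. The remainder lies between $0$ and $(1-\lambda)^{2N}/\zeta$. Hence
$$
1-s^\zeta(\alpha)=\sum_{k=2}^{2N+1}(-1)^k\tau_k(\alpha)+O(\zeta+\alpha^{N+1}/\zeta).
$$
Fix $M\ge2$. In the quantitative bound, take $\bar\alpha=1/2$, $h=\alpha^M$, $\zeta=\alpha^{2M}$ and $N=3M$. Each $\tau_k$ is polynomial near zero, so
$$
r(\alpha)=\sum_{k=2}^{2M-1}(-1)^k\tau_k(\alpha)+O(\alpha^M). \tag{8}
$$
The same expansion holds for $r(\alpha+)$. Taking $M=3$ and using Lemma 1 proves (i).

**Parts (ii) and (iii).** Since $E'P_pE/n=E'E/n-S_p^0$, this matrix lies between $(r(\alpha)-o_p(1))I$ and $(r(\alpha+)+o_p(1))I$.

For $e\in\mathbb R^2$, write $We=Eg+w^\circ$, where $|g|^2=e'\Omega_1e$ and $w^\circ$ is independent of $\varepsilon$. Conditional means and variances give
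$$
w^{\circ\prime}P_pw^\circ=K\,\mathrm{Var}(w_t^\circ)+O_p(\sqrt n),\qquad w^{\circ\prime}P_pEg=O_p(\sqrt n).
$$
Since $W'W/n\to\Omega$, this proves (iii) with $P_p$, and also with $P_{p_\pm}$, in place of $P_Z$. Lemma 2 transfers it to $P_Z$. Part (ii) follows by polarization. ∎

### 7.4 Proof of Theorem 3

**Reduction to a portmanteau statistic.** Let $P^0=XX'/n$. Lemma 1 with a large even $k$ gives $\|\Delta\|=o_p(1)$. Choose $M\ge2$ such that $n\alpha_n^M\to0$.

Expanding $\Gamma^{-1}$, we get
$$
E'(P_p-P^0)E=n\sum_{k=3}^{2M-1}(-1)^kG_k+n\gamma'\Delta^{2M-2}\Gamma^{-1}\gamma .
$$
When $\|\Delta\|\le1/2$, the last term lies between $0$ and $2nG_{2M}=O_p(n\alpha_n^M)$. For $k\ge3$, Lemma 1 gives
$$
n(G_k-\tau_k(\alpha_n)I)=O_p(\sqrt K\alpha_n^{k/2-1})=o_p(\sqrt K).
$$
By (8), $E'(P_p-P^0)E=-n\kappa(\alpha_n)I+o_p(\sqrt K)$.

Now condition on $\varepsilon$, with $w^\circ$ as above. The form $w^{\circ\prime}(P_p-P^0)w^\circ$ has mean $O(|\operatorname{tr}\Delta|)=O_p(K/\sqrt n)$. Its variance is $O(\operatorname{tr}\Delta^2)=O_p(K\alpha_n)$. The cross term $w^{\circ\prime}(P_p-P^0)Eg$ has mean zero and variance $O(\|\Delta\|^2|P_pEg|^2)=o_p(K)$. Therefore
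$$
W'P_pW=W'P^0W-n\kappa(\alpha_n)\Omega_1+o_p(\sqrt K).
$$

**Normality.** The matrix $W'P^0W$ is a multivariate version of a statistic studied by Hong (1996). Its entries are
$$
(W'P^0W)_{ij}=n^{-1}\sum_{x=1}^p\sum_{c=1}^q\sum_{t,t'}(W_{ti}\,\varepsilon_{t-x,c})(W_{t'j}\,\varepsilon_{t'-x,c}),
$$
and its mean is $K\Omega$.

A joint cumulant of $k$ entries is a sum over partitions of the $4k$ factors that connect the $k$ copies and have no singletons. Form the graph as in Lemma 1. Copy $i$ supplies two edges, each joining dates that differ by $x_i\ge1$. The graph has no loops and has minimum degree at least two, so it has $d\le k$ components.

Each cycle imposes a relation $\sum\pm x_i=0$. If these relations have rank $\rho$, the partition contributes $O(n^{d-k}p^{k-\rho})=O(p^{d-\rho})$.

Join two components when they contain edges from the same copy. The resulting graph is connected, so it has a rooted spanning tree. A component with at most four edges has no bridge. If such a component is not the root, take a cycle through the edge whose copy links it to its parent. The variable $x_i$ of that copy has coefficient $\pm1$ in the relation of this cycle, and otherwise it occurs only in the parent component.

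The chosen relations are thus triangular and hence independent. At most $2k/5$ components have five or more edges, so $d-\rho\le1+2k/5$. For $k>10$, the cumulant is therefore $o(K^{k/2})$.

For $k=2$, partitions with $d=1$ contribute $O(K^2/n)=o(K)$. If $d=2$, each edge of the first copy coincides with an edge of the second. The two possible matchings contribute $K(\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk})$ to the covariance of entries $ij$ and $kl$.

By Theorem 1 of Janson (1988), a sequence is asymptotically normal if its first two cumulants converge and all cumulants beyond some fixed order tend to zero. Applying this to linear combinations gives $K^{-1/2}(W'P^0W-K\Omega)\xrightarrow{d}\Xi$. Since $\alpha_nW'W=K\Omega+o_p(\sqrt K)$, the theorem holds with $P_p$ in place of $P_Z$.

**Transfer to $P_Z$.** By (8), replacing $p$ by $p_\pm$ changes the centering by $O(\log^2n)=o(\sqrt K)$. So the ordered variables $|P_{p_-}We|^2\le|P_{p_+}We|^2$ have the same limit law under the same normalization. Their difference is therefore $o_p(\sqrt K)$. Lemma 2 and polarization complete the proof. ∎

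### 7.5 Proofs of Corollaries 1 and 2

Assumption 2 gives $|M_Z\Pi|=O_p(\sqrt n\varrho^p)$ and $\Pi'\Pi=\sigma_v^2\mu_n^2(1+O_p(n^{-1/2}))$. Also $\Pi'W=O_p(\mu_n)$, because its summands are martingale differences. Hence
$$
\begin{aligned}
Y'AY&=(1-\alpha_n)\Pi'\Pi+v'Av+O_p(\mu_n)+o_p(1),\\
Y'Au&=v'Au+O_p(\mu_n)+o_p(1),\\
Y'M_ZY&=(1-\alpha_n)v'v-v'Av+o_p(1).
\end{aligned} \tag{9}
$$

**Corollary 1.** We have $F-1=Y'AY/(\alpha_nY'M_ZY)$. Part (i) follows from (9) and Theorem 1(ii).

For (ii), choose $\alpha_0$ such that $\kappa(\alpha+)>0$ on $(0,\alpha_0)$. By Theorem 1(iii), $F\le1-c$ with probability tending to one.

For (iii), Theorem 3 and (9) give
$$
\sqrt{K/2}\,(F-1)=(1+o_p(1))\Big\{\frac{\mu_n^2-\vartheta n\kappa(\alpha_n)}{\sqrt{2K}}+\xi_n\Big\},\qquad \xi_n\xrightarrow{d}N(0,1).
$$
It remains to substitute $n\kappa(\alpha_n)\sim K^2/(2q^2n)$.

**Corollary 2(i).** By (9) and Theorem 1,
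$$
Y'Au/n\xrightarrow{p}-\kappa g_u'g_v,\qquad Y'AY/n\xrightarrow{p}(1-\alpha)m-\kappa|g_v|^2.
$$
This proves the claims for B2SLS.

For JIVE, let $\mathcal S$ be the cyclic lag operator on $\mathbb R^n$. The columns of $Z$ and of $\mathcal SZ$ lie in the span of $Z$, the columns at lag $p+1$, and the first coordinate vector. So $P_Z$ and $\mathcal SP_Z\mathcal S'$ each differ from the projection on this span by a projection of rank at most $q+1$. Consequently,
$$
\sum_{t=2}^n|(P_Z)_{tt}-(P_Z)_{t-1,t-1}|\le2(q+1).
$$
Let $\xi_t$ be $Y_t^2$ or $Y_tu_t$. Since $\sum_t((P_Z)_{tt}-\alpha_n)=0$, summation by parts gives
$$
\Big|\sum_t((P_Z)_{tt}-\alpha_n)\xi_t\Big|\le C\max_{k\le n}\Big|\sum_{t\le k}(\xi_t-\mathrm E\xi_t)\Big|=O_p(\sqrt n\log n).
$$
The last bound follows from a dyadic decomposition, since the autocovariances of $\xi_t$ are uniformly summable. So JIVE and B2SLS have the same normalized numerator and denominator in the limit.

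The LIML residual $\hat u$ satisfies $(Y'A\hat u)(\hat u'\hat u)=(\hat u'A\hat u)(Y'\hat u)$. If LIML is consistent, dividing by $n^2$ and passing to the limit gives $\kappa g_u'g_v\sigma_u^2=\kappa|g_u|^2\sigma_{uv}$.

When $z_t=Y_t$, we have $g_u'g_v=\sigma_{uv}$ and $|g_u|^2=\sigma_{uv}^2/\sigma_v^2<\sigma_u^2$. The equality then requires $\sigma_{uv}=0$.

**Corollary 2(ii).** Put $x_n=n\kappa(\alpha_n)/\mu_n^2$. By Theorem 3 and (9), the estimation error of B2SLS is
$$
\frac{-g_u'g_v\,x_n+o_p(1)}{\sigma_v^2-|g_v|^2x_n+o_p(1)} .
$$
This tends to zero in probability if and only if $x_n\to0$. ∎

### 7.6 Proof of Theorem 4

(i) Here $\vartheta=1$, $Y'Y/n=\sigma_v^2+O_p(n^{-1/2})$ and $\sqrt n\,\kappa(\alpha_n)=o(\sqrt K)$. Theorem 3 and (9) give
$$
nR^2-K=\frac{Y'AY}{Y'Y/n}=\mu_n^2-n\kappa(\alpha_n)+\sqrt{2K}\,\xi_n,\qquad\xi_n\xrightarrow{d}N(0,1).
$$
Since $K-n\kappa(\alpha_n)=nr(\alpha_n)$, the claim follows.

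(ii) The first two lines of (9) remain valid with $(A_r,r(\alpha_n))$ in place of $(A,\alpha_n)$. Also,
$$
W'A_rW=W'AW+n\kappa(\alpha_n)\Omega+o_p(\sqrt K).
$$
Now apply Theorem 3 with $\Omega_1=\Omega$.

(iii) In both cases $W'A_rW=o_p(\mu_n^2)$, by Theorem 3 or Theorem 1(ii). Moreover, $1-r(\alpha_n)$ is bounded away from zero. Uniformly over unit vectors $(e_1,e_2)$,
$$
(e_1u+e_2Y)'A_r(e_1u+e_2Y)=(1-r(\alpha_n))\,\sigma_v^2\mu_n^2\,\{e_2^2+o_p(1)\}.
$$
This gives $Y'A_ru/Y'A_rY\xrightarrow{p}0$, so $\hat\beta_r$ is consistent.

LIML minimizes the same form divided by $|e_1u+e_2Y|^2$. This denominator lies between $cn$ and $Cn$ with probability tending to one. Comparison with the direction $(1,0)$ shows that the minimizing direction has $e_2\xrightarrow{p}0$. Hence LIML is consistent. ∎
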